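\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Real}{\mathbb R}
\newcommand{\one}{{\bf 1}}
\newcommand{\pf}{{\em Proof:} }
\newcommand{\qedd}{\hfill$\Box$\bigskip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Below-Oracle Performance of Subspace-Pursuit, CoSaMP, and Iterative Hard-Thresholding under the RIP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near-oracle guarantees bound the error of Subspace Pursuit (SP), CoSaMP and Iterative Hard-Thresholding (IHT) by a logarithmic multiple of the error of an oracle that knows the support. We study the opposite direction: can the mean-squared-error (MSE) of these algorithms be smaller than the oracle's? For white Gaussian noise and a small Restricted-Isometry-Property (RIP) constant $\delta$, the three algorithms give three different answers.

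After the usual number of iterations, the MSE of SP is at least $1-O(\sqrt\delta)$ times the oracle's, for every dictionary, $K$-sparse signal and noise level. IHT obeys this bound in at least one of any two consecutive iterations, but it can attain $3/4+o(1)$ times the oracle's MSE in every even iteration, with $\delta\to0$. CoSaMP can attain $3/4+o(1)$ in all iterations, and at a prescribed iteration it can beat the oracle by a factor arbitrarily close to $K$.
\end{abstract}

\section{Introduction}

\subsection{General -- Pursuit Methods and the Oracle}

Suppose that we observe
\begin{equation}
y=Dx+e,
\end{equation}
where the dictionary $D\in\Real^{m\times N}$ has columns (atoms) of unit norm, the deterministic vector $x$ has a support $T$ of size $K$, and $e$ is white Gaussian noise of variance $\sigma^2$. The greedy-like algorithms SP \cite{DM}, CoSaMP \cite{NT} and IHT \cite{BD} estimate $x$ by repeatedly revising a candidate support of size $K$.

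Their quality is measured by $\MSE(\hat x)=E\norm{\hat x-x}^2$ and is compared with that of the oracle, which is the least-squares fit on $T$. If $\delta_K$ is the RIP constant of order $K$, then
\begin{equation}\label{eq:oracle}
K\sigma^2\le\MSE(\hat x_{oracle})=\sigma^2\trace\{(D_T^*D_T)^{-1}\}\le\frac{K\sigma^2}{1-\delta_K}.
\end{equation}

\subsection{Performance Analysis -- The Question}

Write $R(\hat x)=\MSE(\hat x)/\MSE(\hat x_{oracle})$. Following the analysis of the Dantzig Selector \cite{CT}, Giryes and Elad \cite{GE} proved that under the RIP each of the three algorithms has a squared error of order at most $K\sigma^2\log N$. The three guarantees have the same form.

In discussing their experiments, they remark that an algorithm may do better than the oracle, and they attribute this to bias. A single noise realization can of course give an error below the oracle's mean. We ask whether the gain can survive averaging: {\em can SP, CoSaMP or IHT have $R$ bounded away from $1$ from below, when the RIP constant is small?}

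\subsection{Performance Analysis -- Known Results}

The oracle's MSE is the Cram\'er--Rao bound for unbiased estimators \cite{BE}, which says nothing about these biased algorithms. Minimax lower bounds \cite{CD} concern the worst signal only. At a given signal an estimator can be far better than least squares, as the examples of Hodges \cite{LC} and of James and Stein \cite{JS} show. Even a least-squares fit on $K$ atoms chosen from the data can have an error far below $K\sigma^2$: take $x$ close to zero and choose the atoms least correlated with $y$.

For signals with large entries, a variant of IHT attains the oracle's error \cite{Nd}, and Hard Thresholding Pursuit returns the oracle itself \cite{ZL}. Lower bounds that hold at each individual signal are known for convex penalties \cite{Be1,Be2} and convex constraints \cite{KR}, where the proofs rely on convexity. Tibshirani and Rosset \cite[Remark 2]{TR} raise a related question, for estimators tuned by an unbiased risk estimate. For the three greedy-like algorithms we know of neither a lower bound that holds at every signal, nor an example of a gain that persists as the RIP constant tends to zero.

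\subsection{Contribution of This Work}

Let $\delta_{4K}\le\delta$, and let the algorithms run for at least the number of iterations suggested in \cite{GE}. We prove the following.
\begin{itemize}
\item SP always has $R\ge1-C\sqrt\delta$, whatever $K$, $N$, $x$ and $\sigma$ are.
\item CoSaMP can have $R\le3/4+o(1)$ in every iteration, with $\delta\to0$.
\item IHT can have $R\le3/4+o(1)$ in every other iteration, with $\delta\to0$, but it cannot have $R<1-C\sqrt\delta$ twice in a row.
\end{itemize}
The gain comes from wrong atoms that are fitted and then discarded. When there are very many candidates, the selected ones lean towards the noise on the true support, and discarding them removes part of that noise. Our dictionaries are built for this purpose and for a given signal. They have polynomially many rows in $K$ and exponentially many atoms, and are not proposed for practical use.

The construction borrows several ideas. Approximating a Gaussian vector by a sum of selected random atoms is the principle of sparse regression codes \cite{VST}. Obtaining a tilted distribution by taking the best of many noisy scores is the principle behind \cite{LE}. A state that reproduces itself is a memory in the sense of Hopfield \cite{Ho}, and oscillations of period two are familiar from symmetric threshold networks \cite{GO}.

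Section \ref{sec:not} fixes the notation. Section \ref{sec:main} treats SP, CoSaMP and IHT in turn. Section \ref{sec:ext} shows that the gain of CoSaMP at a prescribed iteration can approach $K$, and Section \ref{sec:conc} concludes. Three lemmas are proved in the appendices.

\section{Notation and Preliminaries}\label{sec:not}

We use the following conventions.
\begin{itemize}
\item $\norm\cdot$ is the Euclidean norm, and $\norm v_{(K)}=\max_{|I|\le K}\norm{v_I}$. We assume $N\ge2K$.
\item $\supp(v,k)$ is a set of $k$ indices with the largest $|v_j|$.
\item $\delta_k=\max_{|I|\le k}\norm{D_I^*D_I-{\rm Id}}$. The number $\delta$ satisfies $\delta_{4K}\le\delta$ and $0<\delta\le0.1$.
\item $w=x+D^*e$, $\ \Gamma=\norm{D^*e}_{(K)}$, and $\Theta=\sqrt K\sigma+\Gamma$.
\item $\ell^*=\max\{1,\lceil\log_2(\norm x/(\sqrt K\sigma))\rceil\}$ is the practical iteration count of \cite{GE}.
\item $Q$ is the standard normal tail function, and $\one\in\Real^K$ is the all-ones vector.
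\item $C$ is an absolute constant that may change from line to line.
\item A set $S$ of size $K$ is {\em $\epsilon$-dominant} for $v$ if
\[
\sum_r(|v_{a_r}|-|v_{b_r}|)_+^2\le\epsilon^2
\]
for all lists of distinct $a_r\notin S$ and distinct $b_r\in S$. Such a set is $(\epsilon+2\norm{v-v'}_{(K)})$-dominant for any other vector $v'$.
\end{itemize}

The algorithms are those of \cite{GE}. They start from $\hat x^0=0$ and $T^0=\emptyset$. Iteration $\ell$ forms $c=D^*(y-D\hat x^{\ell-1})$ and $u=\hat x^{\ell-1}+c$, and returns $\hat x^\ell$ supported on $T^\ell$:
\begin{itemize}
\item {\em SP:} $\tilde T=T^{\ell-1}\cup\supp(c,K)$, $\ x_p=D_{\tilde T}^\dag y$, $\ T^\ell=\supp(x_p,K)$, $\ \hat x^\ell_{T^\ell}=D_{T^\ell}^\dag y$.
\item {\em CoSaMP:} $\tilde T=T^{\ell-1}\cup\supp(c,2K)$, $\ x_p=D_{\tilde T}^\dag y$, $\ T^\ell=\supp(x_p,K)$, $\ \hat x^\ell_{T^\ell}=(x_p)_{T^\ell}$.
\item {\em IHT:} $T^\ell=\supp(u,K)$, $\ \hat x^\ell_{T^\ell}=u_{T^\ell}$.
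\end{itemize}

\begin{prop}\label{prop:GE}[From Corollaries 3.2, 3.5 and 3.8 in \cite{GE}]
If $\delta_{4K}\le0.1$, then each of the three algorithms satisfies, for every $e$ and $\ell\ge0$,
\[
\norm{\hat x^\ell-x}\le2^{1-\ell}\norm x+34\Gamma .
\]
\end{prop}

\begin{prop}\label{prop:rip}
In every iteration,
\begin{equation}\label{eq:u}
u=w+(D^*D-{\rm Id})(x-\hat x^{\ell-1}),\qquad\norm{u-w}_{(K)}\le\delta\norm{x-\hat x^{\ell-1}}.
\end{equation}
For every set $I$ with $|I|\le3K$,
\begin{equation}\label{eq:ls}
\norm{D_I^\dag y-w_I}\le\frac\delta{1-\delta}\left(\norm{D_I^*e}+\norm{x_{T\setminus I}}\right).
\end{equation}
\end{prop}

\pf The identity in (\ref{eq:u}) is the definition of $u$. With $G=D_I^*D_I$ we have $D_I^\dag y-w_I=(G^{-1}-{\rm Id})D_I^*e+G^{-1}D_I^*D_{T\setminus I}x_{T\setminus I}$. Both inequalities now follow from the RIP. \qedd

\section{Below-oracle performance of the algorithms}\label{sec:main}

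\subsection{The SP algorithm}

We first show that the support found by any of the three algorithms is nearly the set of the $K$ largest entries of $w$. We then show that thresholding $w$ on such a set costs at least about $K\sigma^2$. Let $\tilde x^\ell$ equal $w$ on $T^\ell$ and zero elsewhere.

\begin{lem}\label{lem:dom}
For each of the three algorithms and every $\ell\ge\ell^*$, the set $T^\ell$ is $C\delta\Theta$-dominant for $w$. For CoSaMP and IHT, also $\norm{\hat x^\ell-\tilde x^\ell}\le C\delta\Theta$.
\end{lem}

\begin{lem}\label{lem:floor}
For each of the three algorithms and every $\ell\ge\ell^*$,
\[
\MSE(\tilde x^\ell)\ge(1-C\sqrt\delta)K\sigma^2 .
\]
\end{lem}

The proofs are in Appendices \ref{app:dom} and \ref{app:floor}. The tolerance $\delta\Theta$ can be much larger than $\sqrt K\sigma$ when $N$ is large, yet Lemma \ref{lem:floor} does not involve $N$.

\begin{thm}\label{thm:SP}
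For every dictionary with $\delta_{4K}\le\delta\le0.1$, every $K$-sparse $x$, every $\sigma>0$ and every $\ell\ge\ell^*$,
\begin{equation}
R(\hat x_{SP}^\ell)\ge1-C\sqrt\delta .
\end{equation}
\end{thm}

\pf We have $\norm{\tilde x^\ell-x}^2=\norm{D_{T^\ell}^*e}^2+\norm{x_{T\setminus T^\ell}}^2$. Hence (\ref{eq:ls}) with $I=T^\ell$ gives $\norm{\hat x_{SP}^\ell-\tilde x^\ell}\le2\delta\norm{\tilde x^\ell-x}$, so that $\norm{\hat x^\ell_{SP}-x}\ge(1-2\delta)\norm{\tilde x^\ell-x}$. Apply Lemma \ref{lem:floor} and (\ref{eq:oracle}). \qedd

The leading constant is sharp, since $R\to1$ as $\sigma\to0$ for an orthonormal dictionary.

\subsection{The CoSaMP algorithm}\label{sec:cosamp}

CoSaMP and IHT do not end with a least-squares fit. The same two lemmas tell us what is needed for them to gain.

\begin{cor}\label{cor:refit}
Run CoSaMP or IHT for $\ell\ge\ell^*$ iterations. The least-squares fit on $T^\ell$ has $R\ge1-C\sqrt\delta$. The output itself satisfies
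\begin{equation}
\sqrt{R(\hat x^\ell)}\ge1-C\sqrt\delta-C\delta\sqrt{1+\log(N/K)} .
\end{equation}
\end{cor}

\pf The first claim is proved as Theorem \ref{thm:SP}. The second follows from Lemmas \ref{lem:dom} and \ref{lem:floor}, Minkowski's inequality, and the standard bound $E\Gamma^2\le CK\sigma^2(1+\log(N/K))$. \qedd

Thus a fixed gain at a small $\delta$ requires $\delta^2\log(N/K)$ to be bounded away from zero. We now describe the large dictionaries that we use. The algorithms commute with scaling, so we set $\sigma=1$.

Let $t\ge K$ be a large parameter, $m'=\lceil t^{12}\rceil$, $m=K+m'$ and $T=\{1,\dots,K\}$. The atoms in $T$ are the first $K$ coordinate vectors. The others have the form
\begin{equation}\label{eq:atoms}
d_j=(v_j,\kappa_j\phi_j),\qquad v_j\in\Real^K,\qquad\kappa_j=\sqrt{1-\norm{v_j}^2},
\end{equation}
where the $\phi_j$ are independent and uniform on the unit sphere of $\Real^{m'}$. We will always have $N\le\exp(t^2)$ and $\norm{v_j}\le1/(4K)$. Split the noise as $e=(\xi,\omega)$ with $\xi\in\Real^K$, and put
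\[
z_j=\ip{\phi_j}\omega,\qquad c_j(q)=\kappa_jz_j+\ip{v_j}q,\qquad Z=\max_j|z_j|+\norm\xi .
\]
We say that an event holds {\em with overwhelming probability} (w.o.p.) if its failure probability, over the dictionary and the noise together, decays faster than every power of $t$. We need three standard facts.
\begin{itemize}
\item[(D1)] W.o.p., $|\ip{\phi_j}{\phi_{j'}}|\le t^{-4}$ for all $j\ne j'$, by a union bound over spherical caps. We call such a draw {\em admissible}. It has $\delta_{4K}\le4K(\max_j\norm{v_j}+t^{-4})$.
\item[(D2)] W.o.p., $\norm\omega^2=m'(1+O(t^{-4}))$. Given such an $\omega$, the $z_j$ are independent with density proportional to $(1-z^2/\norm\omega^2)^{(m'-3)/2}$. On $[-2t,2t]$ this density is $1+O(t^{-2})$ times the standard normal one, and its mass outside is at most $\exp(-t^2)$.
\item[(D3)] For any fixed draw each $z_j$ is standard normal, so $E[Z^2;Z>3t]=O(\exp(-t))$.
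\end{itemize}
We bound errors on average over the admissible draws. Some fixed admissible dictionary then satisfies the same bound.

\begin{lem}\label{lem:dyn}
Take an admissible draw with $\delta_{4K}\le0.1$ and $|\ip{v_j}\one|\le1/2$ for all $j$, and let $x_T=\alpha\one$. If $\alpha\ge10Z$, then CoSaMP has $T^\ell=T$ for all $\ell\ge1$, and
\begin{equation}\label{eq:dyn}
(\hat x^\ell-x)_T=\xi-q^\ell,\qquad q^\ell=\sum_{j\in S^\ell}b_jv_j,\qquad b_j=z_j/\kappa_j+O(KZt^{-4}).
\end{equation}
Here $S^1$ consists of the $K$ atoms outside $T$ with the largest $|c_j(x_T+\xi)|$. For $\ell\ge2$, $S^\ell$ consists of the atoms outside $T$ among the $2K$ largest of the numbers $|c_j(q^{\ell-1})|$, $j\notin T$, and $|q_i^{\ell-1}|$, $i\in T$. For every $\alpha>0$ and $\ell\ge1$ we have $\norm{\hat x^\ell-x}\le C\sqrt KZ$.
\end{lem}

\pf Let $\alpha\ge10Z$. The first correlations are at least $0.9\alpha$ on $T$ and at most $0.6\alpha$ in magnitude elsewhere, so $T$ is selected. In a least-squares fit on $T\cup S$, the atoms of $T$ fit the first $K$ coordinates exactly. Hence the coefficients on $S$ satisfy $(\kappa_jb_j)_{j\in S}=(\Phi_S^*\Phi_S)^{-1}z_S$, where $\Phi_S$ has the columns $\phi_j$, and those on $T$ are $x_T+\xi-q$ with $q=\sum_Sb_jv_j$. Diagonal dominance gives the estimate for $b_j$. In particular $|b_j|\le2Z$ and $\norm q\le Z$, so the pruning keeps $T$. The residual is $(q,\omega)$, which gives the next correlations. If $\alpha<10Z$, the last claim follows from Proposition \ref{prop:GE} and $\Gamma\le\sqrt KZ$. \qedd

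The oracle's error is $\xi$, so we want $q^\ell$ to resemble $\xi$. The difficulty is that $\xi$ affects the selection only in the first iteration. The atoms selected then must cause their own selection ever after.

To arrange this, let $K$ be large and set
\[
t=K^4,\qquad s=K^{1/4},\qquad k=\lfloor K/(2s)\rfloor,\qquad\kappa=\sqrt{1-s/t^2}.
\]
Let $H\subset\Real^K$ be a subspace of dimension $n\ge K-K^{3/4}$, with a fixed orthonormal basis. The {\em memory atoms} are
\[
M=\lceil k\exp(-s/2)/(2Q(t/\kappa))\rceil
\]
atoms of the form (\ref{eq:atoms}) with $v_j\in H$. The coordinates of the vectors $tv_j$ in this basis are $\pm\sqrt{s/n}$, with independent fair signs.

\begin{lem}\label{lem:mem}
(a) For each deterministic $\theta\in[-1,1]$, w.o.p.\ the number of memory atoms with $|c_j(\xi)|>t+\theta/t$ is $k\exp(-\theta)(1+O(K^{-1/12}))$.

(b) With probability $1-O(K^{-3})$ the following holds for all integers $k'$ with $|k'/k-1|\le1/\log K$. Let $J$ be the $k'$ memory atoms with the largest $|c_j(\xi)|$. Then every $q$ within distance $1$ of $q_J=\sum_{j\in J}z_jv_j$ satisfies
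\begin{equation}\label{eq:gain}
\norm{\xi-q}^2\le(3/4+o(1))K,
\end{equation}
\begin{equation}\label{eq:stable}
|c_j(q)|>t+1/t\ \text{ for }j\in J,\qquad|c_j(q)|<t-1/t\ \text{ for the other memory atoms.}
\end{equation}
\end{lem}

The proof is in Appendix \ref{app:mem}. The vector $q_J$ is about $\xi/2$ plus a fluctuation of squared norm $K/2$, which explains the constant $1/4+1/2$.

\begin{thm}\label{thm:cosamp}
For every large $K$ there are a dictionary with $\delta_{4K}\le1/K$ and a $K$-sparse $x$ such that, for all sufficiently small $\sigma$,
\begin{equation}
R(\hat x^\ell_{CoSaMP})\le3/4+o(1)\qquad\text{for every }\ell\ge1 .
\end{equation}
Here $o(1)$ depends only on $K$ and tends to zero as $K\to\infty$.
\end{thm}

\pf Let $x_T=\alpha\one$ with $\alpha\ge30t$, and $H=\one^\perp$. Use the memory atoms together with $\lceil K/(2Q(t))\rceil$ {\em filler} atoms that have $v_j=0$. The RIP bound follows from (D1). By (D2), for each $\theta\in[-1,1]$, w.o.p.\ the number of fillers with $|z_j|>t+\theta/t$ is $K\exp(-\theta)(1+O(K^{-1/3}))$.

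Suppose that $Z\le3t$, that this count and Lemma \ref{lem:mem}(a) hold at $\theta=\pm1$ and $\theta=\pm K^{-1/10}$, and that Lemma \ref{lem:mem}(b) holds. Since $v_j\perp x_T$, the set $S^1$ is chosen according to $|c_j(\xi)|$. Fewer than $K$ of these numbers exceed $t+K^{-1/10}/t$, and more than $K$ exceed $t-K^{-1/10}/t$. Hence the memory atoms in $S^1$ form a set $J$ as in Lemma \ref{lem:mem}(b), and (\ref{eq:dyn}) gives $\norm{q^1-q_J}\le1$.

Assume now that $\norm{q^{\ell-1}-q_J}\le1$. The correlations on $T$ are then $O(\sqrt K)$. More than $2K$ fillers exceed $t-1/t$, and fewer than $K$ exceed $t+1/t$. By (\ref{eq:stable}), $S^\ell$ consists of $J$ and fillers, so $\norm{q^\ell-q_J}\le1$ again. Thus (\ref{eq:gain}) bounds the squared error in all iterations.

It remains to treat the exceptional events. If $Z\le3t$, then (\ref{eq:dyn}) bounds the error by $\norm\xi+12K\sqrt s$, so an event of probability $O(K^{-3})$ adds $o(K)$ to the MSE. The event $Z>3t$ adds $o(1)$, by (D3) and Lemma \ref{lem:dyn}. None of these events or bounds depends on $\alpha$ or $\ell$, so one dictionary serves them all. The oracle's MSE is $K$. \qedd

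\subsection{The IHT algorithm}

An IHT iterate differs from $\tilde x^\ell$ only through the error of the previous iterate. A gain in one iteration therefore requires a large error in the one before it.

\begin{thm}\label{thm:ihtfloor}
Under the assumptions of Theorem \ref{thm:SP},
\begin{equation}
\max\{R(\hat x_{IHT}^{\ell-1}),R(\hat x_{IHT}^\ell)\}\ge1-C\sqrt\delta .
\end{equation}
\end{thm}

\pf By (\ref{eq:u}), $\norm{\tilde x^\ell-x}\le\norm{\hat x^\ell-x}+\delta\norm{\hat x^{\ell-1}-x}$. Apply Minkowski's inequality, Lemma \ref{lem:floor}, and (\ref{eq:oracle}). \qedd

The maximum cannot be removed.

\begin{thm}\label{thm:iht}
For every large $K$ there are a dictionary with $\delta_{4K}\le1/K$, a $K$-sparse $x$ and a noise level such that
\begin{equation}
R(\hat x^\ell_{IHT})\le3/4+o(1)\qquad\text{for every even }\ell\ge2 .
\end{equation}
\end{thm}

\pf We make $k$ of the true atoms leave the support in odd iterations, giving their places to memory atoms, and return in even ones. Let $h=\log K$. Divide $T$ into a set $W$ of $k$ weak indices, one index $o$, and the remaining set $O$. Put
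\[
x_i=t-h\ \ (i\in W),\qquad x_o=Kt,\qquad x_i=2t\ \ (i\in O).
\]
Let $G$ be the symmetric $K\times K$ matrix with unit diagonal whose only other non-zero entries are
\[
G_{ii'}=\frac{2h}{(k-1)(t-h)},\qquad G_{io}=G_{oi}=-\frac{2h}{Kt}\qquad(i\ne i'\text{ in }W).
\]
Replace the atoms of $T$ by the columns of $G^{1/2}$, padded with zeros. This does not change the atoms of $O$. All other atoms are memory atoms, with $H$ the vectors that are supported on $O$ and sum to zero. They are orthogonal to the atoms of $W\cup\{o\}$. In an admissible draw all inner products between distinct atoms are at most $\sqrt s/t$ in magnitude, so $\delta_{4K}\le1/K$.

Let $\Omega$ be the event that $|d_i^*e|\le h/2$ for all $i\in T$, that $\max_j|z_j|\le t+1$, and that at least $k$ of the $|z_j|$ exceed $t-1$. It holds w.o.p., so by Proposition \ref{prop:GE} its complement adds $o(1)$ to the MSE.

On $\Omega$ we claim that $T^\ell=T$ for even $\ell\ge2$, and that for odd $\ell$ the set $T^\ell$ consists of $O\cup\{o\}$ and $k$ memory atoms. Let $q^\ell=\sum_{j\notin T}\hat x_j^\ell v_j$. We prove the claim by induction, together with the following description of $u$ in iteration $\ell$, which is read from (\ref{eq:u}).
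\begin{itemize}
\item On $O$ we have $u=x+\xi-q^{\ell-1}$, where $\norm{q^{\ell-1}}\le2k\sqrt s\le K$. Also $|u_o-x_o|\le h$.
\item For a memory atom, $u_j=z_j+o(1)$. Indeed $v_j\perp x_T$, the error on $O$ is $O(K)$ after the first iteration, and inner products between distinct memory atoms are at most $2s/t^2$ in magnitude.
\item For $i\in W$ and $\ell=1$, the other weak atoms contribute $2h$ and the atom $o$ contributes $-2h$, so $u_i=t-h+d_i^*e$.
\item For $i\in W$ and even $\ell$, the set $W$ is missing from $T^{\ell-1}$ and the error at $o$ is at most $h$, so $u_i=t+h+d_i^*e+o(1)$.
\item For $i\in W$ and odd $\ell\ge3$, the previous errors on $W\cup\{o\}$ are at most $3h$ each, so $u_i=t-h+d_i^*e+o(1)$.
\end{itemize}
The entries in $O\cup\{o\}$ are always the largest. In odd iterations at least $k$ memory atoms exceed every weak atom, and in even iterations every weak atom exceeds all memory atoms. This closes the induction.

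For even $\ell$ we conclude that
\begin{equation}\label{eq:even}
\norm{\hat x^\ell-x}^2\le\norm{\xi-q^{\ell-1}}^2+9(k+1)h^2,
\end{equation}
which is $O(K^2)$ on all of $\Omega$. The last term is $o(K)$.

For the memory atoms, $u_j=c_j(\xi)$ when $\ell=1$, and $u_j=c_j(q^{\ell-2})$ for odd $\ell\ge3$. On the event of Lemma \ref{lem:mem}(b) with $k'=k$, induction and (\ref{eq:stable}) show that every odd iteration selects $J$ and has $\norm{q^\ell-q_J}\le1$. Then (\ref{eq:gain}) bounds (\ref{eq:even}) by $(3/4+o(1))K$. The exceptional event has probability $O(K^{-3})$, and (\ref{eq:oracle}) completes the proof. \qedd

Table \ref{tbl} collects the results, including that of the next section.

\begin{table}[!t]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Alg. & $R\ge1-C\sqrt\delta$ is guaranteed, for $\ell\ge\ell^*$ & Possible with $\delta\to0$\\ \hline
SP & in every iteration & $R\to1$\\ \hline
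CoSaMP & in no iteration & $R\le3/4+o(1)$ for all $\ell$;\\
 & & $R\le(1+o(1))/K$ at a prescribed $\ell\ge2$\\ \hline
IHT & in one of any two consecutive iterations & $R\le3/4+o(1)$ for all even $\ell$\\ \hline
\end{tabular}
\caption{The ratio $R$ between the MSE of each algorithm and that of the oracle.}\label{tbl}
\end{center}
\end{table}

Two points are worth noting.
\begin{enumerate}
\item The gain of CoSaMP is not a low signal-to-noise effect. It persists as $\sigma\to0$, when the support is found exactly in the first iteration.
\item A final least-squares step can be harmful. By Corollary \ref{cor:refit}, in both examples it multiplies the MSE by at least $4/3-o(1)$.
\end{enumerate}

\section{Extension to a prescribed number of iterations}\label{sec:ext}

If the number of iterations is known when the dictionary is built, the vector $q^\ell$ need not reproduce itself. CoSaMP can then remove nearly all the noise except its component along $x$. It reaches the error $\sigma^2$ of a stronger oracle, one that is told $x$ up to a scalar factor.

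\begin{thm}\label{thm:K}
Fix $K\ge2$, $L\ge2$ and $\eta>0$. There are a dictionary with $\delta_{4K}\le\eta$ and a $K$-sparse $x$ such that, for all sufficiently small $\sigma$,
\begin{equation}
R(\hat x^L_{CoSaMP})\le(1+\eta)/K .
\end{equation}
\end{thm}

\pf The first iteration will store a magnified copy of the noise, and each later one will divide it by a factor $\rho$. Use the dictionaries (\ref{eq:atoms}) with $K$ fixed and $t\to\infty$. Let $\rho=t^{1/(4L)}$, $x_T=\alpha\one$ with $\alpha\ge t^4$, and $H=\one^\perp$. Write $\xi_H$ for the projection of $\xi$ on $H$. Fix a finite $\epsilon$-net $\mathcal N$ of the ball of radius $r$ in $H$, with $0\in\mathcal N=-\mathcal N$, and let $\mathcal S=\bigcup_{i=0}^{L-2}\rho^i\mathcal N$.

A {\em family} with vector $v$ and level $\lambda$ consists of $\lceil1/Q(\lambda/\sqrt{1-\norm v^2})\rceil$ atoms that all have $v_j=v$. We use
\begin{align*}
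&\text{a starting family for each }p\in\mathcal N: &v&=\frac{2\rho^{L-1}p}{Kt}+\frac{\one}{t^2}, &\lambda&=\frac t2-\frac{\rho^{L-1}\norm p^2}{Kt},\\
&\text{a working family for each }p\in\mathcal S: &v&=\frac p{2Kt}, &\lambda&=t-\frac{\rho\norm p^2}{4Kt}.
\end{align*}
By (D1), $\delta_{4K}\to0$. In each family, by (D2), the expected number of values $\kappa_jz_j$ above $\lambda+\sqrt\rho/t$ is at most $\exp(-\sqrt\rho/3)$, and the expected number above $\lambda-\sqrt\rho/t$ is at least $\exp(\sqrt\rho/3)$. Hence w.o.p.\ the $2K$ largest values of $\kappa_jz_j$, and also those of $-\kappa_jz_j$, are within $\sqrt\rho/t$ of the level in every family. W.o.p.\ we also have $\norm\xi\le\rho$. We work on this event, whose complement adds $o(1)$ to the MSE by Lemma \ref{lem:dyn} and (D3).

In the first iteration all starting atoms receive the common positive term $\ip v{x_T}\ge t^2$, so $S^1$ consists of starting atoms. Up to a term common to all of them, the leading correlations in the family of $p$ are within $\sqrt\rho/t$ of $-\rho^{L-1}\norm{p-\xi_H}^2/(Kt)$. Each selected atom therefore has $\norm{p-\xi_H}\le\dist(\xi_H,\mathcal N)+o(1)$. It contributes $\rho^{L-1}p/K+o(1)$ to $q^1$.

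Next let $2\le\ell\le L$ and suppose that $q=q^{\ell-1}$ has norm $O(t^{1/4})$. The correlations of the starting atoms and of $T$ are at most $t/2+o(1)$, so $S^\ell$ consists of $2K$ working atoms. For a leading atom of the family of $p$, put $p_j={\rm sign}(z_j)\,p\in\mathcal S$. Up to a common term, $|c_j(q)|$ is within $\sqrt\rho/t$ of $-\rho\norm{p_j-q/\rho}^2/(4Kt)$. Each selected atom therefore has
\[
\norm{p_j-q/\rho}^2\le\dist(q/\rho,\mathcal S)^2+8K/\sqrt\rho .
\]
It contributes $p_j/(2K)+o(1)$ to $q^\ell$.

Set $a^0=\xi_H$ and $a^\ell=q^\ell/\rho^{L-\ell}$. Averaging over the selected atoms, we get
\[
\norm{a^\ell-a^{\ell-1}}\le\dist(a^{\ell-1},\mathcal N)+o(1),\qquad1\le\ell\le L .
\]
Since $0\in\mathcal N$, this gives $\norm{a^\ell}\le2^\ell(\norm\xi+1)$, which justifies the assumption on $\norm{q^{\ell-1}}$ inductively. If $\norm\xi\le r-2L\epsilon$, it gives $\norm{q^L-\xi_H}\le2L\epsilon$. By (\ref{eq:dyn}), the MSE is at most
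\[
E(\norm{\xi-\xi_H}+2L\epsilon)^2+4^{L+1}E\big[(\norm\xi+1)^2;\ \norm\xi>r-2L\epsilon\big]+o(1),
\]
uniformly in $\alpha$. As $E\norm{\xi-\xi_H}^2=1$, it suffices to take $\epsilon$ small, $r$ large, and then $t$ large. \qedd

\section{Conclusion}\label{sec:conc}

The near-oracle upper bounds for SP, CoSaMP and IHT have the same form, but the lower bounds do not. Up to a factor $1-O(\sqrt\delta)$, the oracle's MSE is a lower bound for SP in every iteration from $\ell^*$ on, and for IHT in one of any two consecutive iterations. It is not a lower bound for CoSaMP at all.

We have not determined whether the factor $1-C\sqrt\delta$ for SP can be replaced by $1$, and we do not claim that $3/4$ is optimal. Our examples use far more atoms than Corollary \ref{cor:refit} requires. It remains open whether a persistent gain is possible with $\delta\to0$ when $N$ is polynomial in $K$.

\appendices

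\section{Proof of Lemma \ref{lem:dom}}\label{app:dom}

For $\ell\ge\ell^*$, Proposition \ref{prop:GE} gives $\norm{\hat x^{\ell-1}-x}\le34\Theta$. By (\ref{eq:u}), $\norm{u-w}_{(K)}\le C\delta\Theta$. This proves both claims for IHT.

For SP and CoSaMP let $\gamma=\max_{j\notin\tilde T}|u_j|$, with $\gamma=0$ if there is no such $j$. We claim that there is a set $I\subset\tilde T$ of size $K$ on which $|u_j|\ge\gamma$. Note that $u=c$ outside $T^{\ell-1}$. For CoSaMP, at least $K$ elements of $\supp(c,2K)$ lie outside $T^{\ell-1}$, and we take those. For SP, $c$ vanishes on $T^{\ell-1}$. So either $\supp(c,K)$ is disjoint from $T^{\ell-1}$ and serves as $I$, or $\gamma=0$.

Since $|I\setminus T|=|T\setminus I|\ge|T\setminus\tilde T|$, we have $\norm{u_{T\setminus\tilde T}}\le\norm{u_{I\setminus T}}$. As $x$ vanishes on $I\setminus T$, this gives
\[
\norm{x_{T\setminus\tilde T}}\le2\norm{u-x}_{(K)}\le C\Theta .
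\]
Now (\ref{eq:ls}) yields $\norm{x_p-w_{\tilde T}}\le C\delta\Theta$, which proves the second claim for CoSaMP.

Let $\tilde w$ equal $x_p$ on $\tilde T$ and $u$ elsewhere, so that $\norm{\tilde w-w}_{(K)}\le C\delta\Theta$. It suffices to prove dominance for $\tilde w$. Pairs $(a_r,b_r)$ with $a_r\in\tilde T$ contribute zero. Because $T^\ell$ holds the $K$ largest entries of $x_p$, the other pairs contribute at most
\[
\sum_{b\in T^\ell}(\gamma-|(x_p)_b|)_+^2\le\sum_{b\in I}(\gamma-|(x_p)_b|)_+^2\le\norm{(u-x_p)_I}^2\le(C\delta\Theta)^2 .
\]
\qedd

\section{Proof of Lemma \ref{lem:floor}}\label{app:floor}

Let $\sigma=1$ and $S=T^\ell$. We first replace $D^*e$ by a vector with independent entries on $T$. With $G=D_T^*D_T$, define $\zeta\in\Real^N$ by
\[
\zeta_T=g=G^{-1/2}D_T^*e,\qquad\zeta_j=d_j^*(e-D_TD_T^\dag e)\quad(j\notin T).
\]
Then $g$ is standard normal and independent of $\zeta_{T^C}$. We have $D_T^*e=G^{1/2}g$ and $D_TD_T^\dag e=D_TG^{-1/2}g$, so the RIP gives $\norm{D^*e-\zeta}_{(K)}\le3\delta\norm g$.

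Put $w'=x+\zeta$ and $\Gamma_0=\norm{\zeta_{T^C}}_{(K)}$. By Lemma \ref{lem:dom}, $S$ is $\epsilon$-dominant for $w'$ with
\[
\epsilon=C\delta(\sqrt K+\norm g+\Gamma_0).
\]
Let $F=S\setminus T$ and choose a bijection $i\mapsto j(i)$ from $T\setminus S$ to $F$. Define
\begin{equation}\label{eq:E}
\mathcal E=\sum_{i\in T\cap S}g_i^2+\sum_{i\in T\setminus S}(x_i^2+\zeta_{j(i)}^2).
\end{equation}
Then $\sqrt{\mathcal E}\le\norm{\tilde x^\ell-x}+3\delta\norm g$. By Minkowski's inequality it suffices to show that $E\mathcal E\ge(1-C\sqrt\delta)K$. We do this conditionally on $\zeta_{T^C}$. Set $B=\delta^{-1/12}$ and $\eta=\delta^{2/3}$, and note that
\begin{equation}\label{eq:trunc}
E\min(g_i^2,B)\ge1-CB^{-6}=1-C\sqrt\delta .
\end{equation}

{\em Case 1: $\Gamma_0^2>2BK$.} Here wrong atoms are expensive. Let $I$ hold the $|F|$ largest entries of $|\zeta_{T^C}|$. Pairing $I\setminus F$ with $F\setminus I$ and using dominance gives
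\[
\norm{\zeta_F}\ge\norm{\zeta_I}-\epsilon\ge\frac{\Gamma_0}{\sqrt K}\big(\sqrt{|F|}-\nu\big),\qquad\nu=C\delta(\sqrt K+\norm g).
\]
Since $(a-b)_+^2\ge a^2/2-b^2$ for $a,b\ge0$, we get $\norm{\zeta_F}^2\ge B|F|-2B\nu^2$. Hence $\mathcal E\ge\sum_{i\in T}\min(g_i^2,B)-2B\nu^2$. As $E\nu^2\le C\delta^2K$, the claim follows from (\ref{eq:trunc}).

{\em Case 2: $\Gamma_0^2\le2BK$.} Here $E\epsilon^2\le C\delta^2BK$, and we compare $S$ with $S_0=\supp(w',K)$. For $i\in T$, let $\tau_i$ be the $K$-th largest of the numbers $|w'_j|$, $j\ne i$. It is independent of $g_i$. Define
\[
L_i=\begin{cases}\min(g_i^2,B)&\text{if }|w'_i|>\tau_i+\eta,\\
\min(x_i^2+(\tau_i-\eta)^2,B)&\text{if }|w'_i|<\tau_i-\eta,\\
0&\text{otherwise.}\end{cases}
\]
Pair the elements $a\in S_0\setminus S$ with the elements $b\in S\setminus S_0$. Call a pair bad if $|w'_a|-|w'_b|>\eta$. By dominance there are at most $\epsilon^2/\eta^2$ bad pairs. Consider $i\in T$ such that neither $i$ nor $j(i)$, when it is defined, belongs to a bad pair.
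\begin{itemize}
\item If $|w'_i|>\tau_i+\eta$, then $i\in S_0$ and all entries outside $S_0$ are at most $\tau_i$ in magnitude. Hence $i\in S$.
\item If $|w'_i|<\tau_i-\eta$, then $i\notin S_0$ and all entries in $S_0$ are at least $\tau_i$ in magnitude. Hence $i\notin S$, and $|\zeta_{j(i)}|\ge\tau_i-\eta$.
\end{itemize}
In every case the term of $i$ in (\ref{eq:E}) is at least $L_i$. Therefore
\begin{equation}\label{eq:EL}
\mathcal E\ge\sum_{i\in T}L_i-2B\epsilon^2/\eta^2 .
\end{equation}
The last term has mean at most $CB^2\delta^2K/\eta^2=C\sqrt\delta K$.

It remains to bound $EL_i$, conditionally on $\tau_i=\tau$. Let $L^0$ equal $g_i^2$ if $|w'_i|>\tau$, and $x_i^2+\tau^2$ otherwise. Since $w'_i=x_i+g_i$,
\[
EL^0-1=E\big[\tau^2-(w'_i)^2+2x_iw'_i;\ |w'_i|\le\tau\big]\ge0 .
\]
The term $x_iw'_i$ has a non-negative contribution, because the density of $w'_i$ at a point with the sign of $x_i$ is at least its density at the opposite point.

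If $x_i^2+\tau^2\ge B$, then $\min(L^0,B)\ge\min(g_i^2,B)$. Otherwise $\min(L^0,B)\ge L^0-(g_i^2-B)_+$. In both cases $E\min(L^0,B)\ge E\min(g_i^2,B)$.

Finally, $L_i\ge\min(L^0,B)-2\eta\sqrt B$ unless $\big||w'_i|-\tau\big|\le\eta$, an event of probability at most $2\eta$. Thus
\[
EL_i\ge E\min(g_i^2,B)-4B\eta\ge1-C\sqrt\delta,
\]
and (\ref{eq:EL}) gives the claim. \qedd

\section{Proof of Lemma \ref{lem:mem}}\label{app:mem}

Let $a=\sqrt{s/n}$. In this appendix a subscript $i$ denotes a coordinate in the chosen basis of $H$, and $\xi_H$ is the projection of $\xi$ on $H$. For $p$ uniform on the cube $\{\pm a\}^n\subset H$, put
\[
\Lambda(q)=\log E\exp\ip pq=\sum_i\log\cosh(aq_i)\le a^2\norm q^2/2 .
\]
We condition on an $\omega$ as in (D2), and on a $\xi$ with
\[
\norm{\xi_H}^2=n(1+O(K^{-1/3})),\qquad\max_i|\xi_i|\le K^{1/16},\qquad\norm{\xi-\xi_H}^2\le2K^{3/4}.
\]
All of this holds w.o.p. From $\log\cosh r=r^2/2+O(r^4)$ we get $\Lambda(\xi)=s/2+O(K^{-1/12})$. The pairs $(z_j,v_j)$ are now independent and identically distributed.

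{\em Step 1: counting.} Let $\norm q\le2\sqrt K$ and $|\theta|\le K$, so that $|\ip pq|\le K$ on the cube. For $|r|\le2K$ the Mills ratio gives
\[
Q((t+r/t)/\kappa)=Q(t/\kappa)\exp(-r)(1+O(K^2/t^2)).
\]
Apply this with $r=\theta-\ip pq$ and average over $p$. By symmetry and (D2),
\begin{equation}\label{eq:count}
M\cdot P\big(|c_j(q)|>t+\theta/t\big)=k\exp(-\theta+\Lambda(q)-s/2)\,(1+O(K^2/t^2)).
\end{equation}
Taking $q=\xi$, the Chernoff bound proves (a).

Fix $k'$ as in (b). By (a) with $\theta=-1$ and (\ref{eq:count}) with $\theta=K$, w.o.p.
\begin{equation}\label{eq:range}
t-1/t\le|c_j(\xi)|\le t+K/t\qquad(j\in J).
\end{equation}

{\em Step 2: the selected atoms.} Let $p_j={\rm sign}(c_j(\xi))\,tv_j$ and $q^*=\sum_{j\in J}p_j$. Under (\ref{eq:range}) we have $z_jv_j=p_j(1+O(K/t^2))$, so $\norm{q_J-q^*}=o(1)$.

Condition on all the magnitudes $|c_j(\xi)|$, which determine $J$. The $p_j$ remain independent. For $j\in J$, by (D2) and (\ref{eq:range}), the probability that $p_j=p$ is proportional to
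\[
\exp\left(-\frac{(|c_j(\xi)|-\ip p\xi/t)^2}{2\kappa^2}\right)(1+O(t^{-2})),
\]
and hence to $\exp(\ip p\xi)(1+O(K^2/t^2))$. At a cost of $O(K^3/t^2)=O(K^{-5})$ in total variation, we may take the $p_j$, $j\in J$, to have exactly the law proportional to $\exp\ip p\xi$. This law has independent coordinates, and its mean $\bar p$ satisfies $\bar p_i=a\tanh(a\xi_i)=a^2\xi_i(1+o(1))$.

We have $k'a^2=1/2+o(1)$, so $\norm{k'\bar p-\xi_H/2}=o(\sqrt K)$. The vector $f=q^*-k'\bar p$ has independent centered coordinates, each sub-Gaussian with variance parameter $k'a^2$. By the inequalities of Bernstein and Hoeffding, w.o.p.\ $\norm f^2\le(1/2+o(1))K$ and $\ip f\xi=o(K)$. Consequently
\begin{equation}\label{eq:qstar}
\norm{q^*}^2\le(\tfrac34+o(1))K,\qquad\norm{\xi-q^*}^2\le(\tfrac34+o(1))K,\qquad\ip{q^*}\xi=(\tfrac12+o(1))K .
\end{equation}

{\em Step 3: the selected atoms stay.} For $j\in J$ write
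\[
\ip{p_j}{q^*-\xi}=s+\ip{p_j}{q^*-p_j-\xi}.
\]
The vector $q^*-p_j-\xi$ is independent of $p_j$, and w.o.p.\ its norm is $O(\sqrt K)$. By Hoeffding's inequality, w.o.p.\ the last inner product is within $O(K^{1/16}\sqrt s)=o(s)$ of $\ip{\bar p}{q^*-p_j-\xi}$, which equals $-s/2+o(s)$ by (\ref{eq:qstar}). With (\ref{eq:range}) we obtain, for all $j\in J$,
\[
|c_j(q^*)|\ge|c_j(\xi)|+\ip{p_j}{q^*-\xi}/t\ge t+s/(4t).
\]

{\em Step 4: no other atom enters.} Condition now on $J$ and on the pairs $(z_j,v_j)$, $j\in J$, which determine $q^*$. The other pairs are independent. Each is conditioned only on $|c_j(\xi)|$ being smaller than its minimum over $J$, an event of probability at least $1/2$ under (\ref{eq:range}). By (\ref{eq:qstar}), $\Lambda(q^*)\le(3/8+o(1))s$. So by (\ref{eq:count}), the expected number of memory atoms outside $J$ with $|c_j(q^*)|>t-s/(16t)$ is at most
\[
3k\exp\big(s/16+3s/8-s/2+o(s)\big)=\exp(-s/16+o(s)).
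\]
W.o.p.\ there is no such atom.

If $\norm{q-q_J}\le1$, then $\norm{q-q^*}\le2$. Replacing $q^*$ by $q$ changes each $c_j$ by at most $2\sqrt s/t=o(s/t)$. Thus (\ref{eq:qstar}) gives (\ref{eq:gain}), and Steps 3 and 4 give (\ref{eq:stable}). A union bound over at most $K$ values of $k'$ proves (b). \qedd

\begin{thebibliography}{99}
\bibitem{DM} W. Dai and O. Milenkovic, ``Subspace pursuit for compressive sensing signal reconstruction,'' {\em IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{NT} D. Needell and J. A. Tropp, ``CoSaMP: Iterative signal recovery from incomplete and inaccurate samples,'' {\em Appl. Comput. Harmon. Anal.}, vol. 26, 2009.
\bibitem{BD} T. Blumensath and M. E. Davies, ``Iterative hard thresholding for compressed sensing,'' {\em Appl. Comput. Harmon. Anal.}, vol. 27, 2009.
\bibitem{CT} E. Cand\`es and T. Tao, ``The Dantzig selector: Statistical estimation when $p$ is much larger than $n$,'' {\em Ann. Statist.}, vol. 35, 2007.
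\bibitem{GE} R. Giryes and M. Elad, ``RIP-based near-oracle performance guarantees for Subspace-Pursuit, CoSaMP, and Iterative Hard-Thresholding,'' arXiv:1005.4539, 2010.
\bibitem{BE} Z. Ben-Haim and Y. C. Eldar, ``The Cram\'er--Rao bound for estimating a sparse parameter vector,'' {\em IEEE Trans. Signal Process.}, vol. 58, 2010.
\bibitem{CD} E. J. Cand\`es and M. A. Davenport, ``How well can we estimate a sparse vector?'' arXiv:1104.5246, 2011.
\bibitem{LC} L. Le Cam, ``On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates,'' {\em Univ. California Publ. Statist.}, vol. 1, 1953.
\bibitem{JS} W. James and C. Stein, ``Estimation with quadratic loss,'' in {\em Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, 1961.
\bibitem{Nd} M. Ndaoud, ``Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach,'' arXiv:2008.12236, 2020.
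\bibitem{ZL} Y. Zhang, Z. Li, S. Liu, X. Wang, and J. Yin, ``Rethinking hard thresholding pursuit: Full adaptation and sharp estimation,'' arXiv:2501.02554, 2025.
\bibitem{Be1} P. C. Bellec, ``Optimistic lower bounds for convex regularized least-squares,'' arXiv:1703.01332, 2017.
\bibitem{Be2} P. C. Bellec, ``The noise barrier and the large signal bias of the Lasso and other convex estimators,'' arXiv:1804.01230, 2018.
\bibitem{KR} G. Kur and A. Rakhlin, ``On the minimal error of empirical risk minimization,'' arXiv:2102.12066, 2021.
\bibitem{TR} R. J. Tibshirani and S. Rosset, ``Excess optimism: How biased is the apparent error of an estimator tuned by SURE?'' arXiv:1612.09415, 2016.
\bibitem{VST} R. Venkataramanan, T. Sarkar, and S. Tatikonda, ``Lossy compression via sparse linear regression: Computationally efficient encoding and decoding,'' {\em IEEE Trans. Inf. Theory}, vol. 60, 2014.
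\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' {\em IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{Ho} J. J. Hopfield, ``Neural networks and physical systems with emergent collective computational abilities,'' {\em Proc. Natl. Acad. Sci. USA}, vol. 79, 1982.
\bibitem{GO} E. Goles and J. Olivos, ``Periodic behaviour of generalized threshold functions,'' {\em Discrete Math.}, vol. 30, 1980.
\end{thebibliography}

\end{document}
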